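# Tight Runtime Bounds for Ranking Diversity on Bilinear and on a Class of Games with Many Rankings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coevolutionary algorithms (CoEAs) can avoid cycling on intransitive games by retaining individuals that rank their opponents differently. Hevia Fajardo and Lehre showed that RankDivCoEA, which is built on this principle, solves $\text{BILINEAR}_{\alpha,\beta}$ with $\alpha n,\beta n\notin\mathbb Z$ in $O(\lambda^3n)$ expected evaluations. This game has at most three rankings per population, and they asked what happens when there are many.

We consider populations of size $\lambda\ge c\ln n$ and unbiased mutation that flips one bit with constant probability and no bit with probability $r_0$. For $r_0\ge0.94$ we improve the bound to $O(\lambda n)$. This holds for all $\alpha,\beta\in(0,1)$ once a loop that can run forever in the integer case is capped. For $r_0\ge1-10^{-4}$ and constant $\beta$ we prove the same bound on *valley games*, a class of intransitive games in which one population can have $2^{\Omega(n)}$ rankings. Both bounds are tight for uniform initialisation and subexponential $\lambda$ when $\alpha$ or $\beta$ is bounded away from $1/2$.

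For their archive-based algorithm with binary tournaments and two competitors, we improve $O(\lambda^4n)$ to $O(\lambda^2n)$ on integer instances of BILINEAR when $r_0\ge0.82$. We also give a valley game on which this algorithm, with standard bit mutation, needs exponential time.

**Keywords:** Runtime analysis · Competitive coevolution · Diversity · Maximin optimisation.

## 1 Introduction

A competitive coevolutionary algorithm judges the members of one population by letting them play against another. If the game is intransitive, an improvement against the present opponents can be a step backwards against later ones, and the populations may circle the optimum. Which opponents are kept is therefore a central design question.

Hevia Fajardo and Lehre [8] proposed keeping opponents that disagree about how the other population should be ranked. They analysed two algorithms on $\text{BILINEAR}_{\alpha,\beta}$, with problem size $n$ and population size $\lambda\ge c\ln n$. RankDivCoEA favours rare rankings during selection and needs $O(\lambda^3n)$ expected evaluations if $\alpha n,\beta n\notin\mathbb Z$. ATS-CoEA with the update scheme DRAUS stores different rankings in archives and needs $O(\lambda^4n)$. Their theorems require the probability $r_0$ of flipping no bit to exceed $0.948$ and $0.954$, respectively.

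Three questions remain. No matching lower bounds were given. Experiments suggested that RankDivCoEA does not need the restriction on $\alpha n$ and $\beta n$. Finally, BILINEAR has very few rankings, and [8] closes by asking whether the mechanisms work when there are many.

We address all three. The upper bounds below assume $\lambda\ge c\ln n$ and a constant probability of flipping exactly one bit. They hold for arbitrary initial populations.

In Section 5 we show that RankDivCoEA with $r_0\ge0.94$ solves $\text{BILINEAR}_{\alpha,\beta}$ in $O(\lambda n)$ expected evaluations for all $\alpha,\beta\in(0,1)$. The integer case needs a cap on one loop, which does not change the algorithm on the instances covered by [8]. We prove a matching lower bound for uniform initialisation and $\lambda=2^{o(n)}$, when $\alpha$ or $\beta$ is bounded away from $1/2$. For logarithmic $\lambda$, this replaces $O(n\log^3n)$ by $\Theta(n\log n)$.

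In Section 6 we extend the $O(\lambda n)$ bound to valley games. In these games every prey ranks the predators monotonically, while every predator has its own strict single-peaked ranking of the numbers of 1-bits of the prey. There can be exponentially many such rankings. Here we need $r_0\ge1-10^{-4}$. We also need that the payoff depends only on the numbers of 1-bits, or that $\beta$ is bounded away from $0$ and $1$. The proof lets the two populations advance in turns: confining the prey moves enough predators past a threshold, and those predators confine the prey by one more level.

In Section 7 we turn to ATS-CoEA with binary tournaments and two competitors. For $r_0\ge0.82$ we reduce its bound on integer instances of BILINEAR to $O(\lambda^2n)$. We then give a valley game with $\Theta(n)$ rankings on which it needs exponential time, under uniform initialisation and standard bit mutation. On valley games, the question of [8] therefore has a positive answer for RankDivCoEA and a negative one for the archive.

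## 2 Related Work

**Archives and Diversity** The hall of fame [15] and the Nash memory [6] are classical ways of preserving useful opponents. Diversity of rankings, and both algorithms studied here, are due to [8]. We know of no later improvement of the bounds proved there. Benford and Lehre [2] analysed the benefit of diverse opponents for an estimation-of-distribution algorithm on a combinatorial game.

**Runtime Analysis of Coevolutionary Algorithms** Lehre [12] introduced BILINEAR and proved that PDCoEA approximates its optimum in polynomial time on certain instances. RLS-PD finds the optimum of certain instances of a variant in expected time $O(n^{1.5})$, but does not keep it [9,13]. Other analyses concern fitness aggregation [7], impartial games [1], binary zero-sum games [14] and potential games [10].

**Level-Based Analysis** The bounds in [8] rely on the coevolutionary level-based theorem [12]. That theorem counts predator–prey pairs and charges order $\lambda^3$ interactions per level. We count individuals, as in the single-population theorems of Corus et al. [4] and Doerr and Kötzing [5]. Our Lemma 1 adapts their approach to sets that need not be nested and may belong to either population.

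Three further ideas come from [8]: the diversity mechanism balances the two sides of the optimum, the run is divided into phases whose properties persist, and an incomplete archive drives the search towards a missing ranking. Our lower bound limits the reproductive rate of an individual, in the spirit of [11].

## 3 Preliminaries

Both search spaces are $\{0,1\}^n$. The *level* $\|x\|$ of $x$ is its number of 1-bits. The *predators* $P$ maximise a payoff $g(x,y)$ and the *prey* $Q$ minimise it. Both populations have size $\lambda$. Asymptotic notation refers to $n\to\infty$.

**Mutation Operator** As in [8], mutation samples a number from a distribution on $\{0,\dots,n\}$ and flips a uniformly random set of that many bits. We write $r_0$ and $r_1$ for the probabilities of flipping no bit and exactly one bit.

**Assumption 1.** *$r_1$ is bounded below by a positive constant, and $\lambda\ge c\ln n$ for a sufficiently large constant $c$.*

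**Algorithmic Description** In each generation, both algorithms create $\lambda$ predators and $\lambda$ prey independently, by selecting a parent and mutating it. We describe the selection of a predator. Prey are selected in the same way, with the roles exchanged and payoff $-g$.

RankDivCoEA selects a parent as follows.

1. Sample $x_1,x_2,x_3$ from $P$ and $y_1,y_2$ from $Q$, independently and uniformly. We call $x_1,x_2$ the *candidates*.
2. If $g(x_1,y_1)=g(x_1,y_2)$ and $g(x_2,y_1)=g(x_2,y_2)$, flip a uniformly chosen bit in a copy of one of $y_1,y_2$. We call the resulting pair the *probe*.
3. Let $s_i=\operatorname{sign}(g(x_i,y_1)-g(x_i,y_2))$. If $s_1\ne s_2$, select $x_1$ when $s_1\ne s_3$ and $x_2$ otherwise. If $s_1=s_2$, select the candidate with the larger *score* $\min\{g(x,y_1),g(x,y_2)\}$, taking $x_1$ in a tie.

In [8], step 2 is a while loop. On BILINEAR with $\alpha n,\beta n\notin\mathbb Z$, and on all valley games, this loop ends after at most one flip, so the two versions coincide.

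In the integer case a cap is necessary. If $\beta n\in\mathbb Z$, a predator on level $\beta n$ has the same payoff against all prey. Suppose that $P$ contains such a predator and $Q$ contains no optimal prey. With probability at least $\lambda^{-2}$ this predator is both candidates, and the loop never ends. The uncapped algorithm then has infinite expected runtime. With the cap, a generation uses $\Theta(\lambda)$ evaluations.

ATS-CoEA keeps a predator archive $V$ and a prey archive $W$, both initially empty. At the start of each generation, DRAUS scans $P$ in order. It adds $x$ to $V$ if, for some $(y_1,y_2)\in Q\times Q$, no member of $V$ has the same sign of $g(\cdot,y_1)-g(\cdot,y_2)$ as $x$. It updates $W$ analogously. We use tournament and competition size two, the setting of [8, Section 4]. Two uniform candidates from $P$ are scored by their worst payoff against the same two uniform samples from $W$. The better one is selected, with ties broken uniformly.

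The *state* consists of the populations and, for ATS-CoEA, the updated archives.

**Problem Definition** A predator is *optimal* if it maximises $\min_y g(x,y)$, and a prey is optimal if it minimises $\max_x g(x,y)$. For $\alpha,\beta\in(0,1)$, not necessarily constant, put $a=\|x\|-\beta n$ and $b=\|y\|-\alpha n$. Then
$$\text{BILINEAR}_{\alpha,\beta}(x,y)=\|y\|(\|x\|-\beta n)-\alpha n\|x\|=ab-\alpha\beta n^2 .$$
We drop the additive constant.

The *classes* $X_-,X_0,X_+$ consist of the predators with $a<0$, $a=0$ and $a>0$. The classes $Y_-,Y_0,Y_+$ are defined by the sign of $b$. We call $X_\pm,Y_\pm$ the *arms* and $X_0,Y_0$ the *zero classes*. A zero class may be empty.

The *central levels* are $i^-=\lfloor\beta n\rfloor$ and $i^+=\lceil\beta n\rceil$ for predators, and $j^-=\lfloor\alpha n\rfloor$ and $j^+=\lceil\alpha n\rceil$ for prey. A state is *centred* if each population has a member on each of its central levels. Let $T$ be the number of evaluations until the state is first centred.

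On BILINEAR, $\min_y ab$ increases with $a$ for $a\le0$ and decreases for $a\ge0$, and the prey are analogous. So all optimal solutions lie on central levels, and a centred state contains an optimal pair.

**Definition 1 (Valley game).** *Let $\alpha,\beta\in(0,1)$ with $\alpha n,\beta n\notin\mathbb Z$. Let $u:\{0,1\}^n\to\mathbb R$ be constant on each of the levels $i^-,i^+$, and satisfy $u(x)<u(x')$ whenever $\|x\|<\|x'\|$. Suppose that $g(x,y)$ depends only on $u(x)$ and $\|y\|$, and write $g(x,j)$ for its value when $\|y\|=j$. We call $g$ a valley game if the following hold.*

- **(V1)** *$g(x,j)$ is strictly increasing in $u(x)$ for $j>\alpha n$, and strictly decreasing in $u(x)$ for $j<\alpha n$.*
- **(V2)** *For each $x$, the values $g(x,0),\dots,g(x,n)$ are distinct. They first decrease and then increase, where either part may be empty.*
- **(V3)** *$g(x,j^+)>g(x,j^-)$ if and only if $\|x\|>\beta n$.*

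Condition (V2) says that the rankings are single-peaked in the sense of Black [3]. Every valley game is intransitive, since the improving moves on the four pairs of central levels form a cycle.

Optimal solutions again lie on central levels. For $x\in X_+$, the minimum of $g(x,\cdot)$ is attained at some $j\le j^-$, so it strictly decreases in $u(x)$. For $x\in X_-$ it strictly increases. For $j\ge j^+$ we have $\max_xg(x,j)=g(1^n,j)$, which increases in $j$, and the case $j\le j^-$ is symmetric. As $u$ is constant on the central levels, a centred state contains an optimal pair.

*Example 1.* Let $g=ab+h(\|y\|)$, where $h$ is convex and $h(j^-)=h(j^+)$. This is the Lagrangian for minimising $h$ subject to $b=0$, with multiplier $a$. It is a valley game with $u=\|\cdot\|$ whenever no predator is indifferent between two levels. The choice $h=0$ gives BILINEAR. For $h(j)=(j-j^-)(j-j^+)$ and $j\ne j'$ we get
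$$g(x,j')-g(x,j)=(j'-j)(a+j+j'-j^--j^+)\ne0,$$
because $a\notin\mathbb Z$. The bottom of the valley lies near $\alpha n-a/2$, so there are $\Theta(n)$ rankings for constant $\alpha,\beta$.

*Example 2.* Let $\alpha,\beta$ be constant and $u(x)=a+\xi(x)$, where $\xi(x)\in[0,1/2)$ is injective below level $i^-$ and zero elsewhere. Put $g(x,j)=u(x)(j-\alpha n)$, except that $g(x,j)=u(x)+\varepsilon\,o_{u(x)}(j)$ when $x\in X_-$ and $j\ge j^+$. Here each $o_{u(x)}$ is an arbitrary valley-shaped numbering of $j^+,\dots,n$. For small $\varepsilon>0$ this is a valley game. There are $2^{n-j^+}$ such numberings and $2^{\Omega(n)}$ predators below level $i^-$, so the game can have $2^{\Omega(n)}$ rankings.

Complementing all bits of both players maps valley games to valley games and leaves the algorithms unchanged. We call this *mirroring*.

### 3.1 A Level-Based Lemma for Two Populations

Let $A$ be a set of predators or a set of prey. Its *mass* $\mu(A)$ is the fraction of the corresponding population that lies in $A$. Let $p_{\rm sel}(A)$ and $\pi(A)$ be the probabilities that a parent and an offspring, respectively, lie in $A$. Then $\pi(A)\ge r_0\,p_{\rm sel}(A)$. Throughout, we fix
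$$\eta=10^{-3},\qquad\delta=10^{-5}.$$

A *rung* is a pair $(A,\gamma)$ with $\gamma\ge\eta$. It *holds* if $\mu(A)\ge\gamma$. A *ladder* is a sequence of rungs $(A_1,\gamma_1),\dots,(A_m,\gamma_m)$ together with a set $H$ of *exit states*. A generation is a *slip* if, for some $i$, it leads from a state outside $H$ in which rungs $1,\dots,i$ hold to a state in which rung $i$ fails.

**Lemma 1.** *Let $0\le s\le m$. Suppose that for every $i$, and every state outside $H$ in which rungs $1,\dots,i-1$ hold,*

- **(L1)** *$\pi(A_i)\ge(1+\delta)\min\{\mu(A_i),\gamma_i\}$, and*
- **(L2)** *$\pi(A_i)\ge z_i>0$ if $i>s$.*

*Then each generation is a slip with probability at most $me^{-\delta^2\eta\lambda/4}$. If the first $s$ rungs hold initially, the expected number of generations until a slip occurs, $H$ is entered, or all rungs hold is*
$$O\Big(\sum_{i>s}\Big(1+\ln\frac1{z_i}+\frac1{\lambda z_i}\Big)\Big).$$

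*Proof.* The number of offspring in $A_i$ has distribution $\operatorname{Bin}(\lambda,\pi(A_i))$. The first claim follows from (L1), a Chernoff bound and a union bound.

Until a slip or an exit, an initial segment of rungs that holds continues to hold. It therefore suffices to start with rungs $1,\dots,i-1$ holding, and to bound the first time $\tau$ at which a slip occurs, $H$ is entered or rung $i$ holds.

Let $Z_t$ be the number of individuals in $A_i$ at time $t$, and let $z=z_i$. For $t<\tau$, averaging (L1) and (L2) with weights $1-\delta/4$ and $\delta/4$ gives
$$\lambda\pi(A_i)\ge(1+\delta/2)Z_t+\delta\lambda z/4 .$$
Put $\sigma_0=\delta/4$ and $\rho=1+\delta/4$. For $0<\sigma\le\sigma_0$ we have $1-e^{-\sigma}\ge\sigma(1-\delta/8)$. Given the history up to a time $t<\tau$, the expectation of $e^{-\sigma Z_{t+1}}$ is therefore at most
$$\exp\big(-\lambda\pi(A_i)(1-e^{-\sigma})\big)\le\exp\big(-\rho\sigma Z_t-\delta\lambda z\sigma/8\big).$$
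Hence $M_t(\sigma):=\mathbb E[e^{-\sigma Z_t}\mathbf 1_{\{\tau\ge t\}}]$ satisfies
$$M_{t+1}(\sigma)\le e^{-\delta\lambda z\sigma/8}\,M_t(\min\{\rho\sigma,\sigma_0\}).$$
We iterate this from $\sigma=\sigma_0/\lambda$. Since $Z_t\le\lambda$,
$$\Pr[\tau\ge t]\le e^{\sigma_0}M_t(\sigma_0/\lambda)\le2\exp\Big(-\frac{\delta^2}{32}\sum_{k=0}^{t-1}\min\{z\rho^k,z\lambda\}\Big).$$
Every summand with $k\ge\log_\rho(1/z)$ is at least $\min\{1,z\lambda\}$. Summing over $t$ gives $\mathbb E[\tau]=O(1+\ln(1/z)+1/(\lambda z))$. ∎

To verify (L1), we show that $p_{\rm sel}(A)\ge R\min\{\mu(A),\gamma\}$ for some $R$ with $r_0R\ge1+\delta$. We call $R$ a *growth factor* of the rung.

To verify (L2), we say that $A$ *seeds* $A'$ with $\nu\in\{1,\dots,n\}$ neighbours if every point of $A\setminus A'$ has at least $\nu$ Hamming neighbours in $A'$. If $\mu(A)\ge\eta$, both candidates lie in $A$ with probability at least $\eta^2$. Thus
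$$\pi(A')\ge\eta^2r_0r_1\,\nu/n. \tag{1}$$

A ladder is *short* if it has $O(n)$ rungs, satisfies (L1), and meets the following seeding condition. Each $A_i$ with $i>s$ is the whole search space or is seeded by an earlier set with $\nu_i$ neighbours. Apart from rungs with $\nu_i=\Omega(n)$, each value of $\nu_i$ occurs $O(1)$ times.

**Corollary 1.** *Let Assumption 1 hold, and suppose that the first $s$ rungs of a short ladder hold. With probability at least $1/2$, within $O(n)$ generations and without a slip, the process enters $H$ or reaches a state in which all rungs hold.*

*Proof.* By (1), the bound of Lemma 1 is
$$O\Big(n+\sum_{\nu=1}^n\Big(\ln\frac n\nu+\frac n{\lambda\nu}\Big)\Big)=O\Big(n+\frac{n\ln n}{\lambda}\Big)=O(n).$$
By Markov's inequality, one of the three events in Lemma 1 occurs within $O(n)$ generations with probability at least $3/4$. A slip in this time has probability $O(n^2)e^{-\delta^2\eta\lambda/4}=o(1)$. ∎

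## 4 Which Individuals Does Ranking Diversity Favour?

We first compute the selection probabilities of RankDivCoEA for a given probe.

On valley games, the test in step 2 does not depend on the candidates. A prey pair is modified exactly when its levels agree, and a predator pair exactly when its values of $u$ agree. On BILINEAR the test also succeeds when both candidates lie in the zero class. In that case the parent lies in the zero class whatever the probe is. Since on BILINEAR we only track levels, we may always regard the probe as independent of $x_1,x_2,x_3$.

A probe divides the predators into at most three *blocks*, according to the sign of $g(x,y_1)-g(x,y_2)$. Let $S$ be the sum of the squared masses of the blocks.

**Lemma 2.** *Fix a probe, a block $C$ of mass $p$, and a set $D\subseteq C$ of mass $d$. Draw one population member uniformly from $D$ and one from $C\setminus D$. Let $\theta$ be the probability that the first has the better score, minus the probability that it has the worse score; if $d\in\{0,p\}$, let $\theta$ be arbitrary. Given the probe,*
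$$p_{\rm sel}(D)=d\big(1-p+S+\theta(p-d)\big). \tag{2}$$
*For fixed $\theta\in[0,1]$, the right-hand side is non-decreasing in $d\in[0,p]$.*

*Proof.* The parent lies in $D$ in four disjoint cases.

- We have $x_1\in D$ and $x_2,x_3\notin C$. This has probability $d(1-p)^2$.
- We have $x_2\in D$, and $x_1,x_3$ share a block other than $C$. This has probability $d(S-p^2)$.
- Both candidates lie in $D$. This has probability $d^2$.
- One candidate lies in $D$, the other lies in $C\setminus D$, and the former wins. As both orders are equally likely, this has probability $2d(p-d)(1+\theta)/2$.

The sum is (2). Its derivative in $d$ is at least $1-2p+S\ge(1-p)^2$. ∎

In particular, $p_{\rm sel}(C)=p(1-p+S)$. Define $w(p)=2-3p+2p^2$. Bounding the squared masses of the other blocks gives
$$1-p+S=w(p)\qquad\text{if there are at most two blocks,} \tag{3}$$
$$1-p+S\ge w(p)-2\eta\qquad\text{if one of the other two blocks has mass below }\eta, \tag{4}$$
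$$1-p+S\ge\tfrac32-2p+\tfrac32p^2\qquad\text{in all cases.} \tag{5}$$
Each right-hand side decreases on $[0,1/2]$. After multiplication by $p$, each increases on $[0,1]$.

## 5 A Tight Runtime Bound on BILINEAR

On BILINEAR the two members of a probe lie on different levels, so the blocks are the classes.

An arm is pulled towards the centre by one particular arm of the other population, which we call its *guide*. The guides of $X_+,X_-,Y_+,Y_-$ are $Y_-,Y_+,X_+,X_-$, respectively. Of any predator arm and any prey arm, one guides the other. An *inner part* of an arm consists of a number of its levels nearest to the centre.

**Lemma 3.** *Consider RankDivCoEA on BILINEAR, and an arm whose population has a zero class of mass below $\eta$. Suppose that the guide of this arm has mass at least $0.4$, or that all three opposing classes have mass at least $0.274$. Then $(D,\eta)$ has growth factor $1.064$ for every inner part $D$ of the arm.*

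*Proof.* We treat $X_+$; the other arms are symmetric. The score of $x\in X_+$ is $a\min\{b_1,b_2\}$, where $b_1,b_2$ are the values of $b$ in the probe. In Lemma 2, $\theta$ is thus $1$, $0$ or $-1$ according as this minimum is negative, zero or positive.

Step 2 changes only one of two equal values, so it cannot increase the minimum. The average of $\theta$ is therefore at least $1-(1-\mu(Y_-))^2-\mu(Y_+)^2$. Under the first hypothesis this is at least $1-2\cdot0.6^2=0.28$. Under the second it is at least $1-0.726^2-0.452^2>0.268$.

Let $p=\mu(X_+)$. We replace $\theta$ by $0.268$ and then $d$ by $\min\{d,\eta\}$ in (2), and apply (4). This gives the growth factor
$$w(p)+0.268p-3\eta\ge2-\frac{2.732^2}{8}-0.003>1.064.\qquad∎$$

**Theorem 1.** *Let Assumption 1 hold and $r_0\ge0.94$. For all $\alpha,\beta\in(0,1)$ and all initial populations, RankDivCoEA satisfies $\mathbb E[T]=O(\lambda n)$ on $\mathrm{BILINEAR}_{\alpha,\beta}$.*

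*Proof.* Note that $0.94\cdot1.064>1+\delta$. We divide the run into stages. At the start of a stage, let $E$ be the set of classes of mass at least $\eta$. It contains a class of each population. Let $H$ be the set of states in which some class outside $E$ has mass at least $\eta$.

By (5), every rung $(C,\gamma)$, with $C$ a class and $\gamma\le0.274$, has growth factor $1.064$ in all states. The ladder starts with the rungs $(C,\eta)$ for $C\in E$, which hold initially. It continues with one more rung for each $C\in E$:

- If all three classes of its population belong to $E$, we append $(C,0.274)$.
- Otherwise we append $(C,0.4)$. Outside $H$, this rung has growth factor $w(0.4)-2\eta>1.1$ by (4).

Each of these sets seeds itself.

Call an arm *movable* if it and its guide belong to $E$, while the zero class of its population does not. Lemma 3 applies to a movable arm whenever the above rungs hold outside $H$. To *move* the arm, we append its inner parts in decreasing order of size, each with threshold $\eta$. Each part is seeded by its predecessor. When level $K$ is removed, there are $\nu=K$ neighbours in an upper arm and $\nu=n-K$ in a lower arm.

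Call a population *complete* if all its non-empty classes belong to $E$. We finish the ladder in one of three ways.

*Case 1: some population has its zero class in $E$, but an arm $C\notin E$.* We append $(C,\eta)$, which is seeded by the zero class.

*Case 2: Case 1 does not apply, and some population is incomplete.* Each population now has an arm in $E$, and no incomplete population has its zero class in $E$. If both populations are incomplete, we take an arm in $E$ from each; one guides the other. If only one is incomplete, we take any of its arms in $E$; its guide is in $E$. Either way we obtain a movable arm of an incomplete population, and we move it.

Let $C$ be the class adjacent to the innermost level of this arm. It is the zero class if that is non-empty, and the opposite arm otherwise. In both cases $C\notin E$. We append $(C,\eta)$, which is seeded by the innermost level.

*Case 3: both populations are complete.* Now $H=\emptyset$. Every non-empty zero class already has a rung. In a population whose zero class is empty, both arms are movable, and we move both. When all rungs hold, the state is centred.

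In each case the ladder is short. By Corollary 1, with probability at least $1/2$ a stage ends within $O(n)$ generations, either in a centred state or with a strictly larger set $E$. Since $2\le|E|\le6$, five successful stages suffice. From every state, a centred state is thus reached within $O(n)$ generations with probability at least $2^{-5}$. Repeating this argument gives $O(n)$ expected generations, each of cost $O(\lambda)$. ∎

The next theorem shows that the order $\lambda n$ is correct. It also covers the games of Section 6.

**Theorem 2.** *Consider RankDivCoEA or ATS-CoEA, with any unbiased mutation operator, on BILINEAR or on a valley game. Let $\alpha$ or $\beta$ be bounded away from $1/2$, let $\lambda=2^{o(n)}$, and let the initial individuals be uniformly random. With probability $1-2^{-\Omega(n)}$, the populations contain no optimal pair during the first $\Omega(n)$ generations. In particular, $\mathbb E[T]=\Omega(\lambda n)$.*

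*Proof.* Suppose that $\beta$ is bounded away from $1/2$; the other case is the same. The central predator levels contain at most $2^{(1-\kappa)n}$ strings, for a constant $\kappa>0$.

Let $m_t$ be the largest probability that a given member of $P_t$ equals a given string, so $m_0=2^{-n}$. A parent is one of two uniform candidates, so it equals a given string with probability at most $2m_t$. The mutation matrix is symmetric and hence doubly stochastic. It follows that $m_{t+1}\le2m_t$.

By a union bound, a central predator appears by generation $\kappa n/2$ with probability at most $\lambda2^{\kappa n/2+1}2^{-\kappa n}=2^{-\Omega(n)}$. ∎

## 6 Games with Many Rankings

We now consider RankDivCoEA on a valley game. The blocks of the predators change with the probe, so nothing balances the predators around a fixed level. The prey, however, still split into $Y_-$ and $Y_+$. We use their balance to control a quantile of the predator population.

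### 6.1 How the populations advance each other

A set of predators is an *upper set* if, whenever it contains $x$, it contains every $x'$ with $u(x')\ge u(x)$. An example is $X_{\ge i}=\{x:\|x\|\ge i\}$. Write $q_\pm=\mu(Y_\pm)$, and for $j^+\le K\le n$ define
$$D_K=\{y:j^+\le\|y\|\le K\},\qquad U_K=\{x:g(x,K)>g(x,j^-)\}.$$
The set $U_K$ compares level $K$ with the central level $j^-$, rather than with level $K-1$. As a result, its members separate all of $D_{K-1}$ from the rest of $Y_+$.

**Lemma 4.** *Let $j^+\le K\le n$.*

*(a) $U_K$ is an upper set, and $U_{j^+}=X_+$.*

*(b) If $g(x,j')>g(x,j)$ for some $j<\alpha n<j'\le K$, then $x\in U_K$. In particular, $X_+\subseteq U_K$.*

*(c) If $x\in U_K$, then $g(x,j)<g(x,j')$ whenever $j^+\le j<K\le j'$.*

*Proof.* Part (a) follows from (V1) and (V3).

For (b), condition (V2) shows that $g(x,\cdot)$ increases from $j'$ onwards, and that $j'$ is its maximiser on $[j,j']$. Hence $g(x,j^-)<g(x,j')\le g(x,K)$.

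For (c), the same reasoning shows that $K$ is the maximiser on $[j^-,K]$ and that $g(x,\cdot)$ increases from $K$ onwards. ∎

The next lemma shows that confined prey push the predators into $U_K$.

**Lemma 5.** *Let $U\supseteq U_K$ be an upper set and $\bar p=\min\{\mu(U),0.305\}$. Then*
$$p_{\rm sel}(U)\ge\bar p\,\Big(\bar p+q_+^2\big(\tfrac32-2\bar p\big)+4q_-\,\mu(D_K)(1-\bar p)^2\Big).$$

*Proof.* Let $p=\mu(U)$. By (V2), every probe gives at most two blocks, so $S\ge1/2$. We bound $p_{\rm sel}(U)$ for three kinds of probe.

(i) *Any probe.* Both candidates lie in $U$ with probability $p^2$, so $p_{\rm sel}(U)\ge p^2$.

(ii) *Both members lie in $Y_+$.* By (V1), the score strictly increases in $u$. We apply Lemma 2 with $\theta=1$ to the intersection of $U$ with each block. If these intersections have masses $d_1,d_2$, then
$$p_{\rm sel}(U)=\sum_i d_i(1+S-d_i)\ge p\big(\tfrac32-p\big).$$

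(iii) *One member lies on a level $j<\alpha n$, and the other on a level $j'$ of $D_K$.* By Lemma 4(b), the complement $U^c$ is contained in the block $C=\{x:g(x,j')<g(x,j)\}$. Thus $\mu(C)\ge1-p$. On $C$ the score is $g(x,j')$, which strictly increases in $u$. Lemma 2 with $\theta=-1$ gives
$$p_{\rm sel}(U^c)=(1-p)\big(2(1-\mu(C))^2+1-p\big)\le(1-p)(2p^2+1-p).$$
Equivalently, $p_{\rm sel}(U)\ge p\,w(p)$.

All three bounds remain valid with $\bar p$ in place of $p$. The first and third are increasing in $p$. The second is concave, and its value at $1$ exceeds its value at $0.305$. Moreover, $\bar p\le\frac32-\bar p\le w(\bar p)$.

With probability $q_+^2$, both sampled prey lie in $Y_+$. After step 2 they form a probe of kind (ii), or a probe on the levels $j^-,j^+$, which is of kind (iii). With probability $2q_-\mu(D_K)$, the sampled prey form a probe of kind (iii) directly. We use (i) in all remaining cases. The claim follows from $w(\bar p)-\bar p=2(1-\bar p)^2$. ∎

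Conversely, a minority of predators in $U_K$ is enough to confine the prey further.

**Lemma 6.** *In every state, $p_{\rm sel}(Y_\pm)=q_\pm w(q_\pm)$. If $K>j^+$ and $\mu(U_K)\ge0.305$, then for every $d\le\mu(D_{K-1})$,*
$$p_{\rm sel}(D_{K-1})\ge d\big(w(q_+)+0.0339\,(q_+-d)\big).$$

*Proof.* After step 2, the two predators of the probe have different values of $u$. By (V1), the blocks are $Y_-$ and $Y_+$. The first claim follows from (3).

Within $Y_+$, selection prefers the prey with the smaller payoff against the probe member with the larger $u$. Step 2 cannot decrease this larger value, since it changes only one of two equal values. That probe member therefore lies in the upper set $U_K$ with probability at least $1-0.695^2$.

In this event, $\theta=1$ for $D_{K-1}\subseteq Y_+$ by Lemma 4(c). Otherwise $\theta\ge-1$. The average of $\theta$ is thus at least $1-2\cdot0.695^2>0.0339$, and Lemma 2 gives the claim. ∎

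### 6.2 Runtime Analysis

**Theorem 3.** *Let Assumption 1 hold and $r_0\ge1-10^{-4}$. Consider a valley game in which $u=\|\cdot\|$, or in which $\beta$ is bounded away from $0$ and $1$. For all initial populations, RankDivCoEA satisfies $\mathbb E[T]=O(\lambda n)$.*

*Proof.* A growth factor of $1.00013$ suffices for (L1). By Lemma 6, the rungs $(Y_\pm,\gamma)$ with $\gamma\le0.4998$ have growth factor $w(0.4998)>1.0002$ in all states. We use two ladders.

**Stage 1: populating both prey arms.** We skip this stage if $q_-,q_+\ge\eta$. Otherwise we may assume by mirroring that $q_-<\eta$. Let $H$ be the set of states with $q_-\ge\eta$, so that $q_+>0.999$ outside $H$. The ladder consists of the following rungs.

1. The rung $(Y_+,\eta)$, which holds initially.
2. The rungs $(X_{\ge i},0.305)$ for $i=0,\dots,i^+$. These sets contain $U_{j^+}$. Lemma 5 gives the growth factor $0.305+0.998\cdot0.89>1.19$.
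3. The rungs $(D_K,\eta)$ for $K=n-1,\dots,j^+$. Here $\mu(U_{K+1})\ge\mu(X_+)\ge0.305$ and $w(q_+)\ge0.999$. Lemma 6 gives the growth factor $0.999+0.0339\cdot0.998>1.03$.
4. The rung $(Y_-,\eta)$.

The set $X_{\ge i-1}$ seeds $X_{\ge i}$ with $n-i+1$ neighbours. The set $D_{K+1}$ seeds $D_K$ with $K+1$ neighbours, where $D_n=Y_+$. Finally, $D_{j^+}$ seeds $Y_-$ with $j^+$ neighbours. So the ladder is short. With probability at least $1/2$, we have $q_-,q_+\ge\eta$ after $O(n)$ generations.

**Stage 2: reaching the centre.** Let $H=\emptyset$. The ladder starts with $(Y_\pm,\eta)$, which hold initially, followed by $(Y_\pm,0.4998)$. For all later rungs we thus have $q_\pm\in[0.4998,0.5002]$.

*Centring the prey.* For $K=n,n-1,\dots,j^+$ in turn, we append the following rungs.

- (A) With threshold $0.305$, the sets $X_{\ge i}\supseteq U_K$ that are not yet on the ladder, in order of increasing $i$. Then $U_K$ itself with the same threshold, unless it is already on the ladder.
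- (B) If $K>j^+$, the rung $(D_{K-1},0.49)$.

When $K$ is processed, the earlier rungs guarantee $\mu(D_K)\ge0.49$. For the rungs in (A), the bracket in Lemma 5 is therefore at least
$$\bar p+0.2498\big(\tfrac32-2\bar p\big)+0.9796(1-\bar p)^2 .$$
This expression decreases on $[0,0.305]$, and at $0.305$ it exceeds $1.0004$.

For the rung in (B), the earlier rungs guarantee $\mu(U_K)\ge0.305$. We apply Lemma 6 with $d=\min\{\mu(D_{K-1}),0.49\}$. As $w(q_+)\ge w(0.5002)>0.9998$, we obtain the growth factor
$$0.9998+0.0339\cdot0.0098>1.00013 .$$

The sets $X_{\ge i}$ and $D_{K-1}$ are seeded as in Stage 1. For $U_K$, let $i$ be the lowest level that it meets. Then $i\le i^+$ and $X_{\ge i}\supseteq U_K\supseteq X_{\ge i+1}$. If $u=\|\cdot\|$, then $U_K=X_{\ge i}$ is already on the ladder. Otherwise $X_{\ge i}$ seeds $U_K$ with $n-i\ge n-i^+=\Omega(n)$ neighbours.

We next append the mirror image of all rungs in (A) and (B). At this point the ladder guarantees mass at least $0.49$ on each of the prey levels $j^-,j^+$. It also guarantees mass at least $0.305$ on each of $X_-,X_+$.

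*Centring the predators.* A probe lies on the two levels $j^-,j^+$ if it is sampled there, or if step 2 turns a pair on one of these levels into such a probe. This has probability at least
$$0.49^2\Big(2+\frac{j^+}n+\frac{n-j^-}n\Big)>0.72 .$$
For such a probe, the blocks are $X_-$ and $X_+$ by (V3). The score on $X_+$ is $g(x,j^-)$, which strictly decreases in $u$.

Let $D=\{x:i^+\le\|x\|\le i\}$ have mass $d$. Lemma 2 with $\theta=1$ gives $p_{\rm sel}(D)\ge0.72\,d(\frac32-d)$. Hence $(D,\eta)$ has growth factor $0.72\cdot1.499>1.07$. We append these rungs for $i=n-1,\dots,i^+$. Each is seeded by the preceding set, starting from $X_+$, with $i+1$ neighbours. Finally, we append their mirror images.

This ladder is short, and the state is centred when all its rungs hold. By Corollary 1, the two stages lead from any state to a centred state within $O(n)$ generations with probability at least $1/4$. Repeating the argument proves the theorem. ∎

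RankDivCoEA treats the two players alike. Theorem 3 therefore also holds with the roles exchanged, so that the prey have the many rankings.

## 7 Reach and Limits of the Archive

We first improve Theorem 1 of [8] in the integer case, where its target set is non-empty.

Consider a set $A$ of mass $d$. Suppose that in a tournament between any $x\in A$ and any $x'\notin A$, the winning probability of $x$ exceeds that of $x'$ by at least $2/9$. Then
$$p_{\rm sel}(A)\ge d\big(1+\tfrac29(1-d)\big).$$
This bound increases in $d$, so $(A,\eta)$ has growth factor $1.222$. This suffices for (L1) when $r_0\ge0.82$.

**Theorem 4.** *Let Assumption 1 hold, $r_0\ge0.82$, and $\alpha,\beta\in(0,1)$ with $\alpha n,\beta n\in\mathbb Z$. Consider ATS-CoEA with DRAUS and with tournament and competition size two. For all initial populations, it reaches an optimal pair of $\mathrm{BILINEAR}_{\alpha,\beta}$ in $O(n)$ expected generations, and $\mathbb E[T]=O(\lambda^2n)$.*

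*Proof.* Members of the same class rank their opponents identically. Each archive therefore has at most one member of each class, and a generation costs $O(\lambda^2)$ evaluations. The first members of $P_0$ and $Q_0$ are always archived, so the archives grow at most four times after generation 0. If $P$ meets a class missing from $V$, and $Q$ contains two different levels, then $V$ grows. The same holds for $W$.

Fix the current archives, and let $H$ be the set of states whose archives differ from them. Write $w_-,w_0,w_+$ for the members of $W$ in the respective classes, where present. We construct short ladders with all thresholds equal to $\eta$.

*(a) If $W$ meets both arms, there is a short ladder ending in $X_0$.* Let $\varphi(x)=\min\{g(x,w_-),g(x,w_+)\}$. This function strictly increases with $a$ for $a\le0$ and strictly decreases for $a\ge0$. We take the sets $\{\varphi\ge v\}$ in order of increasing $v$. Each step removes one level, or one level on each side. It is seeded by flips towards $X_0$, and each number of neighbours occurs at most twice.

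Let $x$ lie in such a set and $x'$ outside it. By mirroring, assume $x'\in X_+$, so that $\|x\|<\|x'\|$. With probability at least $2/9$, the sample contains both $w_-$ and $w_+$, and $x$ wins. If it contains $w_-$ but not $w_+$, then $x$ also wins. That event is as likely as the event that it contains $w_+$ but not $w_-$. The sample $(w_0,w_0)$ gives a tie. The advantage of $x$ is therefore at least $2/9$.

*(b) If $W$ meets only the arm $Y_+$, there is a short ladder ending in $X_+$.* The score is non-decreasing in $\|x\|$ for every sample. It is strictly increasing for the sample $(w_+,w_+)$, which has probability at least $1/4$. We can thus use the sets $X_{\ge0},\dots,X_{\ge\beta n+1}$.

By symmetry, if $W$ meets only the arm $Y_-$, there is a short ladder ending in $X_-$. If $V$ meets only the arm $X_+$, or only the arm $X_-$, there is one ending in $Y_-$ or in $Y_+$, respectively.

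We now combine these ladders. If both archives meet both arms, we concatenate the ladders (a) of the two populations, and the state is centred when all rungs hold. If neither archive meets an arm, the initial state was already centred.

In every other case, some ladder ends in a set that seeds a class missing from an archive:

- If exactly one archive meets both arms, its ladder (a) ends in a zero class. This class seeds an arm missing from the other archive.
- If one archive meets exactly one arm and the other meets none, ladder (b) ends in a missing arm.
- If each archive meets exactly one arm, the predator ladder (b) ends in a missing arm when the two signs differ. The prey ladder does so when they agree.

While all rungs of this ladder hold, the first offspring of the relevant population lies in the missing class with probability $\Omega(1/n)$, by (1). Independently, the first two offspring of the other population lie on different levels with probability at least $\min\{r_0,r_1\}$. A slip during $n$ further generations has probability $o(1)$. So an archive grows during these generations with probability $\Omega(1)$.

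By Corollary 1, in every period of $O(n)$ generations there is a constant probability that an archive grows or the state becomes centred. As the archives grow at most four times, the theorem follows. ∎

Unlike the guarantee for RankDivCoEA, this one does not extend to valley games. DRAUS keeps the first representative of a ranking forever, and in a valley game that representative can be misleading.

**Theorem 5.** *There is a valley game with $u=\|\cdot\|$ and $\Theta(n)$ rankings with the following property. Run ATS-CoEA with DRAUS, tournament and competition size two, independent uniform initialisation, and standard bit mutation of rate at most $1/2$. Let $\lambda=\omega(1)$ be polynomially bounded. With probability $1-o(1)$, no optimal predator appears in the first $e^{n/10}$ generations.*

*Proof.* Take $\alpha n=\lfloor n/2\rfloor+\frac12$, $\beta n=\lfloor3n/4\rfloor+\frac12$, and $g=ab+h(\|y\|)$ with
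$$h(j)=(j-j^-)(j-j^+)+3n^2\max\{0,j-j^+\}.$$
The function $h$ is convex, and $h(j^-)=h(j^+)$. As in Example 1, there are no ties among levels up to $j^+$, and the predators in $X_+$ have $\Theta(n)$ different rankings. If $j<j'$ and $j'>j^+$, then for every $x$,
$$g(x,j')-g(x,j)\ge3n^2-n(2n+1)>0. \tag{6}$$
Hence $g$ is a valley game.

With probability $1-o(1)$, the following three events all occur:

- $P_0$ contains two different levels.
- $Q_0$ meets both arms.
- The first member $w_+$ of $Q_0$ in $Y_+$ is not on level $j^+$.

Let $w_-$ be the first member of $Q_0$ in $Y_-$. The first update gives $W=\{w_-,w_+\}$. By (V1), every prey ranks the predators like one of these two, so $W$ never changes.

It thus suffices to condition on a $Q_0$ satisfying the last two events, and to analyse the predators with this fixed archive and uniform $P_0$. With probability $3/4$, the sample contains $w_-$. By (6), the score is then $g(x,w_-)$, which strictly decreases in $\|x\|$. The candidate on the lower level therefore wins with probability at least $3/4$. So the level of a parent is stochastically dominated by that of a uniform member of $P_t$.

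Standard bit mutation of rate at most $1/2$ preserves the stochastic order of levels, and it preserves the distribution $\operatorname{Bin}(n,1/2)$. By induction, the level of every predator in every generation is dominated by $\operatorname{Bin}(n,1/2)$. By Hoeffding's inequality, a given predator has level at least $i^-$ with probability at most $e^{1-n/8}$. A union bound over $O(\lambda e^{n/10})$ predators completes the proof. ∎

Standard bit mutation of rate $10^{-4}/n$ satisfies the hypotheses of both Theorem 3 and Theorem 5. With this operator and $\lambda=\lceil c\ln n\rceil$, RankDivCoEA solves this game in $\Theta(n\log n)$ expected evaluations from uniform initialisation, whereas the archive-based algorithm needs exponential time.

## 8 Conclusions

Under Assumption 1 and for $r_0\ge0.94$, RankDivCoEA with a capped loop solves every instance of BILINEAR in $O(\lambda n)$ expected evaluations. This order is exact under the conditions of Theorem 2. With a smaller constant mutation probability, the same bound holds for the valley games of Theorem 3, where one population can have exponentially many rankings. The archive-based algorithm also needs only a linear number of generations on integer instances of BILINEAR, but it can fail on valley games.

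Our analysis of valley games requires strict rankings of the levels, and it uses the fact that one of the two populations has only two rankings. It does not cover games in which both populations have many. We have also not determined the smallest admissible values of $r_0$.

## References

1. Benford, A., Lehre, P.K.: A general upper bound for the runtime of a coevolutionary algorithm on impartial combinatorial games. arXiv:2409.04177 (2024)
2. Benford, A., Lehre, P.K.: Why playing against diverse and challenging opponents speeds up coevolution: A theoretical analysis on combinatorial games. In: Advances in Neural Information Processing Systems 38 (2025)
3. Black, D.: On the rationale of group decision-making. Journal of Political Economy **56**(1), 23–34 (1948)
4. Corus, D., Dang, D.C., Eremeev, A.V., Lehre, P.K.: Level-based analysis of genetic algorithms and other search processes. IEEE Transactions on Evolutionary Computation **22**(5), 707–719 (2018)
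5. Doerr, B., Kötzing, T.: Multiplicative up-drift. Algorithmica **83** (2021). arXiv:1904.05682
6. Ficici, S.G., Pollack, J.B.: A game-theoretic memory mechanism for coevolution. In: GECCO '03, pp. 286–297 (2003)
7. Hevia Fajardo, M.A., Lehre, P.K.: How fitness aggregation methods affect the performance of competitive CoEAs on bilinear problems. In: GECCO '23, pp. 1593–1601 (2023)
8. Hevia Fajardo, M.A., Lehre, P.K.: Ranking diversity benefits coevolutionary algorithms on an intransitive game. In: PPSN XVIII, LNCS 15150. Springer (2024). doi:10.1007/978-3-031-70071-2_14
9. Hevia Fajardo, M.A., Lehre, P.K., Lin, S.: Runtime analysis of a co-evolutionary algorithm: Overcoming negative drift in maximin-optimisation. In: FOGA '23, pp. 73–83 (2023)
10. Hevia Fajardo, M.A., Toutouh, J., Hemberg, E., O'Reilly, U.M., Lehre, P.K.: Runtime bounds for a coevolutionary algorithm on classes of potential games. In: FOGA '25 (2025)
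11. Lehre, P.K.: Negative drift in populations. In: PPSN XI, pp. 244–253. Springer (2010)
12. Lehre, P.K.: Runtime analysis of competitive co-evolutionary algorithms for maximin optimisation of a bilinear function. Algorithmica (2024). doi:10.1007/s00453-024-01218-3
13. Lehre, P.K., Lin, S.: Concentration tail-bound analysis of coevolutionary and bandit learning algorithms. arXiv:2405.04480 (2024)
14. Lehre, P.K., Lin, S.: Towards runtime analysis of population-based co-evolutionary algorithms on sparse binary zero-sum game. In: AAAI '25 (2025). doi:10.1609/aaai.v39i25.34912
15. Rosin, C.D., Belew, R.K.: New methods for competitive coevolution. Evolutionary Computation **5**(1), 1–29 (1997)
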